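# Beyond One Report: Exact Refinement Rates for Regular Protocol Pairs under Arbitrary Population Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement (the Blackwell order) compares two locally differentially private protocols against all adversaries, one report at a time. A deployment releases many reports, drawn from a population about which something is already known. We ask how many reports of one protocol can be produced, with exactly the right joint law, from $n$ reports of another. For finitely many candidate populations, the rate is known to be an infimum of ratios of multivariate Rényi divergences. We determine it for an arbitrary set of populations, for finite-output protocols satisfying a strict positivity condition that we call regularity. The non-strict form of this condition is necessary for a positive rate. The formula evaluates divergences on the complex algebraic closure of the model, and adds a family of infinitesimal leakage measures. Examples show that neither the non-real points nor the new family can be omitted.

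## I. Introduction

Under Local Differential Privacy (LDP) [2], each user randomizes her value before sending it to a server. Gonze, Fernandes, Arcolezi, Palamidessi and Bielova [1] propose comparing such protocols by the refinement order of Quantitative Information Flow (QIF) [3], [4]. If a report of $N$ can be obtained by post-processing a report of $M$, no observer learns more from $N$ than from $M$.

This comparison concerns one report and an unrestricted secret. A server sees many reports, and it often knows that the population has some structure. Attributes may be independent, frequencies may follow a parametric law, or all reports may come from the same person. Composition and multidimensional data are both left for future work in [1]. They lead to one question: *given a set of possible populations, how many reports of $N$ can be simulated exactly from $n$ reports of $M$?*

Exactness matters because it transfers every guarantee that survives post-processing, including guarantees about very rare events.

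For finitely many populations, multivariate Rényi divergences give the answer [8], [9], [11]. Infinite models behave differently. A simulator is a polynomial identity, so it remains valid at every point that satisfies the equations of the model. Such points may have negative or complex coordinates. The identity can also be differentiated there. In this paper, **we show that, for regular pairs, the resulting obstructions are the only ones.**

### A. Contribution

- We give a single-report formula for the optimal exact conversion rate of every regular pair of finite channels, under any population model (Theorem 1). The model need not be smooth, convex or finite, and no simulation error is allowed.
- We show that a non-regular pair has rate zero, except in one boundary case that we leave open (Proposition 1).
- We compute the rate from rarely sampled to weak binary randomized response, asymptotically (Proposition 2). It is governed by a population with an imaginary bias.
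- We exhibit models on which the rate tends to zero while all ratios of Rényi-type divergences, real or complex, stay bounded below (Proposition 3).

The theorem is asymptotic. It does not bound the number of reports needed to approach the rate.

## II. Related Work

**Refinement and privacy.** Average-case and max-case refinement of private mechanisms are studied in [5], and single-report refinements between LDP protocols in [1]. Aggregated reports have been analyzed through Bayes vulnerability [6] and through privacy profiles [7].

**Large-sample Blackwell dominance.** Mu, Pomatto, Strack and Tamuz [8] treat two hypotheses. Farooq, Fritz, Haapasalo and Tomamichel [9] treat any finite number, and this is the closest result to ours. It has been extended to varying supports [10] and to general sample spaces [11]. The last three papers rely on Fritz's theory of preordered semirings [12], and all four keep the number of hypotheses finite. We use a different method. Our first two families of leakage measures are those of [9], evaluated on a larger set.

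**Polynomials with positive coefficients.** The link between exact simulation and positive coefficients is familiar from Bernoulli factories [13]. De Angelis [14] and Tan and To [15] characterize polynomials whose large powers have positive coefficients. Our last step is a saddle-point argument in the spirit of [14]. In our setting the polynomial is prescribed only on a subvariety, and most of the work lies in extending it. For this we use standard tools of complex analysis [16], [17].

## III. Background and Preliminaries

All alphabets are finite. We write $\mathbb D\mathcal X$ for the distributions on $\mathcal X$. Moduli, products and powers of vectors are taken coordinatewise.

### A. Refinement of Many Reports

Let $M:\mathcal X\to\mathcal Y$ and $N:\mathcal X\to\mathcal Z$ be channels, that is, row-stochastic matrices, with no zero columns. A channel is $\varepsilon$-LDP if entries in the same column differ by a factor of at most $e^\varepsilon$. A *population model* is any nonempty set $\Theta\subseteq\mathbb D\mathcal X$.

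**Definition 1 (Refinement rate).** Write $M^n\sqsubseteq_\Theta N^m$ if one channel $W$ satisfies
$$(pM)^{\otimes n}\,W=(pN)^{\otimes m}\qquad\text{for all }p\in\Theta .$$
The *rate* $R_\Theta(M,N)$ is the supremum of $m/n$ over all such $n\ge1$ and $m\ge0$.

By working in blocks, every smaller rate is achieved for all large $n$. If $\Theta$ consists of the point masses, the reports are repeated reports of one user. If $\Theta=\mathbb D\mathcal X$, they are the input of a frequency estimator.

Every pair of finite-outcome statistical experiments on a common parameter set has this form. Take $\mathcal X=\mathcal Y\times\mathcal Z$, and let $M$ and $N$ be the two projections. If the probabilities are bounded away from zero, randomized response on each coordinate can replace the projections, after a change of $\Theta$.

### B. The Report Variety

Let $I$ be the ideal of real polynomials in $y=(y_i)_{i\in\mathcal Y}$ that vanish at $pM$ for every $p\in\Theta$. Define
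$$A=\{q\in\mathbb C^{\mathcal Y}: f(q)=0\text{ for all }f\in I\},\qquad A_+=A\cap\mathbb D\mathcal Y .$$
The coordinates of each point of $A$ sum to 1.

**Proposition 1.** *If $R_\Theta(M,N)>0$, there is a real polynomial map $B=(B_z)_{z\in\mathcal Z}$ with $pN=B(pM)$ on $\Theta$ and $B\ge0$ on $A_+$.*

*Proof.* Discarding outputs gives a witness $W$ with $m=1$. Take $B(y)=y^{\otimes n}W$. ∎

The restriction of $B$ to $A$ is unique. After changing one component by an element of $I$, we may assume that $\sum_zB_z=1$ identically.

**Definition 2 (Regular pair).** The pair $(M,N)$ is *regular on $\Theta$* if such a $B$ exists and every $B_z$ is strictly positive on $A_+$.

**Example.** Let $M$ be the symmetric or the optimized unary encoding with budget $\varepsilon$ [19]. Its columns are proportional to $1+(e^\varepsilon-1)\mathbf 1_T$, for $T\subseteq\mathcal X$, and they generate the cone of all $\varepsilon$-LDP columns. Let $N$ be $\varepsilon'$-LDP with $\varepsilon'<\varepsilon$. Each column of $N$ stays in this cone when a small constant is subtracted. Hence $B$ agrees on $A$ with a linear map with positive coefficients, and the pair is regular on every $\Theta$. At $\varepsilon'=\varepsilon$, regularity can fail.

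## IV. Leakage Measures

From now on the pair is regular. A *test* $\chi$ assigns a number to each polynomial $f$ that has nonnegative coefficients or is positive on $A_+$.

**Definition 3 (Tests).** There are three kinds. Each uses finitely many points $q_j\in A_+$.

1. An *interpolation test* has weights $\alpha_j>0$ summing to 1, and
$$\chi(f)=\prod_j f(q_j)^{\alpha_j}.$$

2. An *extrapolation test* has a centre $q\in A$, possibly complex, and weights $\nu_j>0$. We require $\operatorname{supp}q\subseteq\operatorname{supp}q_j$, and the list of $q_j$ may be empty. Then
$$\chi(f)=|f(q)|\prod_j\left(\frac{|f(q)|}{f(q_j)}\right)^{\nu_j}.$$

3. A *local test* is an extrapolation test with centre $q\in A_+$, multiplied by $\exp(-D\log f)$, where
$$Df=\sum_iv_i\,\partial_if(q)+\sum_{i,i'}C_{ii'}\,\partial_i\partial_{i'}f(q).$$
Here $v$ is real, $C$ is real positive semidefinite, and $D$ vanishes on $I$. Whenever $q_i=0$, we require $v_i\ge0$ and $C_{ii}=0$.

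In the last two cases, $\chi(f)=0$ if $f(q)=0$.

**Definition 4 (Leakage).** For a tuple $F$ of polynomials, let $\chi[F]=\sum_i\chi(F_i)$. Put $\chi[M]=\sum_i\chi(y_i)$ and $\chi[N]=\chi[B]$, and
$$\mathcal L_\chi(M)=|\log\chi[M]|,\qquad\mathcal L_\chi(N)=|\log\chi[N]| .$$

**Connection to known measures.** At points $pM$ with $p\in\Theta$, the first two kinds give multivariate Rényi divergences, up to normalization. A local test with $C=0$ and no $q_j$ gives the cumulant generating function of a score. In general, its exponent has the form of a Lévy generator, with drift, diffusion and jumps.

**Lemma 1.** *If $M^n\sqsubseteq_\Theta N^m$, then $n\mathcal L_\chi(M)\ge m\mathcal L_\chi(N)$ for every test.*

*Proof.* Tests are multiplicative and positively homogeneous, and $\chi(1)=1$. They depend only on $f$ modulo $I$. For local tests this follows from
$$D\log f=\frac{Df}{f(q)}-\frac{\nabla f^{\mathsf T}C\,\nabla f}{f(q)^2},$$
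because $D(f^2)=0$ gives $C\nabla f=0$ for $f\in I$.

By Hölder's inequality, interpolation tests are superadditive and extrapolation tests are subadditive. A local test is the exponential of a convex function on $\{f(q)=1\}$, so it is subadditive on $\{f(q)>0\}$. If $f_0$ has nonnegative coefficients and $f_0(q)=0$, then $C\nabla f_0=0$ and $Df_0\ge0$. Adding such an $f_0$ therefore cannot increase the test.

It follows that $\chi[M]$ and $\chi[N]$ are at most 1 for the first kind, and at least 1 for the others. A witness gives $B(y)^{\otimes m}\equiv y^{\otimes n}W$ modulo $I$. Apply $\chi$ to each coordinate and sum. This yields $\chi[N]^m\ge\chi[M]^n$ for the first kind, and the reverse inequality for the others. ∎

## V. Formal Analysis of Refinement Rates

**Theorem 1.** *Let $M$ and $N$ be finite channels, and let $\Theta$ be any population model on which $(M,N)$ is regular. Then*
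$$R_\Theta(M,N)=\inf_\chi\frac{\mathcal L_\chi(M)}{\mathcal L_\chi(N)},$$
*where $\chi$ ranges over the tests with $\mathcal L_\chi(N)>0$.*

Lemma 1 gives "$\le$". For the converse, fix positive integers $c_0,d_0$ with $c_0\mathcal L_\chi(M)\ge d_0\mathcal L_\chi(N)$ for all tests. We show that the rate is at least $d_0/c_0$. Lemmas 3–6 are proved in the appendix.

### A. From Channels to Polynomials

We use two blocks of variables, $x=(y,s)\in\mathbb C^{\mathcal Y}\times\mathbb C^{\mathcal Z}$. A function has *bidegree* $(c,d)$ if it is homogeneous of degree $c$ in $y$ and of degree $d$ in $s$. Set
$$\ell=\sum_iy_i,\qquad\bar y=y/\ell,\qquad\kappa=B(\bar y)\cdot s,\qquad\tilde s=s/\kappa,\qquad\pi_z=B_z(\bar y)\,\tilde s_z .$$
Let $\hat A$ be the closure of the complex cone over $A$, and let
$$V_1=\hat A\times\mathbb C^{\mathcal Z},\qquad V_2=\mathbb C^{\mathcal Y}\times\mathbb C\mathbf 1,\qquad V=V_1\cup V_2 .$$
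Note that $\sum_z\pi_z=1$, and that $\tilde s=\mathbf 1$ on $V_2$.

**Lemma 2.** *There are positive integers $c,d$, with $d/c$ arbitrarily close to $d_0/c_0$, such that*
$$(c-1)\,\mathcal L_\chi(M)\ge d\,\mathcal L_\chi(N)\quad\text{for all tests},\tag{1}$$
*and such that $\ell^{c-1}\kappa^d$ agrees on $V\setminus\{\ell=0\}$ with a real polynomial $g'$ of bidegree $(c-1,d)$.*

*Proof.* Extrapolation tests with no $q_j$ give $\|B(q)\|_1^{d_0}\le\|q\|_1^{c_0}$ on $A$. So $g_0=\ell^{c_0}\kappa^{d_0}$ is bounded by $\|y\|_1^{c_0}\|s\|_\infty^{d_0}$ on the dense subset $\{\ell\ne0\}$ of $V$.

A locally bounded rational function on a complex affine variety is regular on its normalization, and hence integral over its coordinate ring. Thus there is one $j$ such that $\ell^jg_0^t$ is a polynomial on $V$ for every $t$. Take $c=c_0t+j+1$ and $d=d_0t$ with $t$ large. Since $V$ is stable under conjugation and under scaling of each block, we may keep the real part of the component of the right bidegree. ∎

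Put $g=\ell g'$. It suffices to find, for some $t$, a polynomial
$$F=\sum_{\sigma,\tau}F_{\sigma\tau}\,y^\sigma s^\tau\ \text{ of bidegree }(ct,dt),\qquad F_{\sigma\tau}\ge0,\qquad F=g^t\text{ on }V.\tag{2}$$
Indeed, define $W(\tau\mid\sigma)=F_{\sigma\tau}/\binom{ct}{\sigma}$ on histograms. The identity on $V_2$ reads $F(y,\mathbf 1)=\ell^{ct}$, so $W$ is a channel. The identity on $V_1$ says that the output has generating function $(pN\cdot s)^{dt}$. Listing that histogram in random order gives $M^{ct}\sqsubseteq_\Theta N^{dt}$.

### B. Potentials

Let $P=\mathbb D\mathcal Y\times\mathbb D\mathcal Z$ and $S=V\cap P$. By regularity, $g>0$ on $S$. Near $S$ put $G=c\log\ell+d\log\kappa$, so that $G=\log g$ on $S$. Let $J$ be the ideal of real polynomials vanishing on $V$. For $f\in J$, write $f^\circ=f(\bar y,\,s/\sum_zs_z)$.

A *potential* is a smooth real function, defined near a subset of $P$, that satisfies
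$$\varphi(\lambda y,\mu s)=\varphi(y,s)+c\log\lambda+d\log\mu .$$
By a *monomial* we mean $a\,x^\sigma=a\prod_ix_i^{\sigma_i}$, with $a>0$ and real exponents $\sigma_i\ge0$.

**Definition 5.** A potential is *admissible at $w\in P$* if all $h_i=\partial_i\varphi(w)$ are positive and
$$Q_w(u)=\sum_ih_iu_i^2+\sum_{i,i'}\partial_i\partial_{i'}\varphi(w)\sqrt{w_iw_{i'}}\,u_iu_{i'}$$
is positive for all $u\ne0$ with $\sum_i\sqrt{w_i}\,u_i=0$ in each block. Its *tangent monomial* at $w$ is
$$m_w(x)=e^{\varphi(w)}\prod_{i\in\operatorname{supp}w}(x_i/w_i)^{w_ih_i}.$$
A potential that equals $G$ on $S$ is *good at $w$* if it is admissible at $w$ and $m_w<g$ on $S\setminus\{w\}$.

Admissibility is an open condition, and it is preserved by convex combinations. Given that all $h_i>0$, it says that the Hessian in the variables $\log x_i$, $i\in\operatorname{supp}w$, is positive definite modulo the two scalings.

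For $y,s\ne0$, measure the spread of the phases of $x$ by
$$\delta(x)=\Big(1-\frac{|\sum_iy_i|}{\|y\|_1}\Big)+\Big(1-\frac{|\sum_zs_z|}{\|s\|_1}\Big).$$
The next two lemmas draw the consequences of (1).

**Lemma 3.** *For each $w\in S$ there is $f\in J$ such that $G+f^\circ$ is good at $w$.*

**Lemma 4.** *Let $x\in V$, with $|x|\in P$ and $\delta(x)>0$. Some monomial $m$ of bidegree $(c,d)$ satisfies $m\le g$ on $S$ and $m(|x|)>|g(x)|$.*

These pointwise statements can be patched into one function.

**Lemma 5.** *There are $\gamma>0$, $\delta_1\in(0,1)$, and a real rational function $H$ of bidegree $(c,d)$ with the following properties.*

1. *$H$ is holomorphic where $\sum_iy_i$ and $\sum_zs_z$ are nonzero, and there it equals $g$ on $V$.*
2. *$H>0$ on $P$, and $\log H$ is admissible at every point of $P$.*
3. *$|g(x)|\le e^{-\gamma\delta(x)}H(|x|)$ on $V$, and $|H(x)|\le e^{-\gamma\delta(x)}H(|x|)$ whenever $\delta(x)<\delta_1$.*

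### C. From Potentials to Channels

**Lemma 6.** *Given such an $H$, a polynomial satisfying (2) exists for every large $t$.*

*Proof of Theorem 1.* By Lemmas 5 and 6, the rate is at least $d/c$. Let $d/c$ tend to $d_0/c_0$, and then let $d_0/c_0$ increase to the infimum. If the infimum is zero, Lemma 1 suffices. ∎

## VI. Applications

### A. Repeated Reports

If $\Theta$ is finite, then $A=A_+=\{pM:p\in\Theta\}$, and every $D$ in Definition 3 is zero. We recover the finite-hypothesis rate formula ([9] and [11, Corollary 15]) for finite outputs.

**Corollary 1.** *Let $\Theta$ be finite. Suppose the distributions $pM$ are distinct and the distributions $pN$ have full support. Then the rate is the infimum of the ratios of multivariate Rényi divergences.*

### B. Subsampling versus a Smaller Budget

Let $\mathcal X$ be binary and $\Theta=\mathbb D\mathcal X$. Protocol $M$ runs randomized response with budget $\varepsilon>0$ with probability $\lambda$, and otherwise reports $\bot$. Protocol $N$ always runs randomized response, with budget $\varepsilon'$ given by $\tanh(\varepsilon'/2)=\beta\tanh(\varepsilon/2)$.

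**Proposition 2.** *As $\beta\to0$ and $\lambda/\beta\to0$,*
$$R_\Theta(M,N)=(c_*+o(1))\frac\lambda\beta,\qquad c_*=\min_{v>0}\frac{2v}{\log(1+v^2)}\approx2.485 .$$
*Every test that uses only real points has ratio at least $(e-o(1))\lambda/\beta$.*

For comparison, keeping one non-$\bot$ report from each block of users gives a rate of about $\lambda/\beta$. The ratio of Fisher informations at the uniform population is $\lambda/\beta^2$, which is far above the exact rate.

### C. Local Tests Are Needed

Fix $0<\eta\le1/4$. For $\theta\in[4/3,5/3]$, let the report distributions of $M$ and $N$ be
$$a(\theta)\otimes\Big(\frac{1+\eta\theta}2,\frac{1-\eta\theta}2\Big)\qquad\text{and}\qquad b(\theta)=\Big(\frac{4+\theta}8,\frac{4-\theta}8\Big),$$
where $a(\theta)=\frac18\big(\theta^2(\theta-1),\ \theta^2(2-\theta),\ 8-\theta^2\big)$. As noted in Section III, two LDP protocols realize them.

**Proposition 3.** *This pair is regular and has rate at most $16\eta^2$. All interpolation and extrapolation tests have ratio at least a positive constant independent of $\eta$.*

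The obstruction is the Fisher information at $\theta=0$, an isolated point of $A_+$ that lies outside the model.

## VII. Conclusion

For a regular pair of finite protocols, the exact exchange rate between reports is determined by single-report leakage measures, whatever the population model. These measures must be evaluated on the algebraic closure of the model. They reduce to Rényi divergences for finite models, while infinite models can require complex points and derivatives.

## VIII. Perspectives for Future Research

**The boundary case.** Theorem 1 does not cover pairs for which $B$ is nonnegative on $A_+$ but has a zero there. Protocols with equal budgets can fall in this case.

**Effective bounds.** The proof uses compactness. It gives neither a sample-size bound nor an efficient simulator.

## References

[1] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova, "Beyond epsilon: A principled QIF framework for local differential privacy," arXiv:2605.26465, 2026.

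[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[3] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[4] M. S. Alvim et al., *The Science of Quantitative Information Flow*, Springer, 2020.

[5] K. Chatzikokolakis, N. Fernandes, C. Palamidessi, "Comparing systems: Max-case refinement orders and application to differential privacy," CSF, 2019.

[6] M. Jurado, R. G. Gonze, M. S. Alvim, C. Palamidessi, "Analyzing the shuffle model through the lens of quantitative information flow," CSF, 2023.

[7] S. Takagi, S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154, 2026.

[8] X. Mu, L. Pomatto, P. Strack, O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[9] M. U. Farooq, T. Fritz, E. Haapasalo, M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, 2024.

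[10] F. Verhagen, M. Tomamichel, E. Haapasalo, "Matrix majorization in large samples with varying support restrictions," arXiv:2407.16581.

[11] E. Haapasalo, "Multivariate majorization of continuous statistical experiments," arXiv:2606.31296, 2026.

[12] T. Fritz, "Abstract Vergleichsstellensätze for preordered semifields and semirings II," arXiv preprint, 2021.

[13] Ş. Nacu, Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[14] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, 2003.

[15] C. Tan, W.-K. To, "Characterization of polynomials whose large powers have all positive coefficients," arXiv:1701.02040.

[16] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, 2012.

[17] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

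[18] D. I. Cartwright, M. J. Field, "A refinement of the arithmetic mean–geometric mean inequality," *Proc. Amer. Math. Soc.*, 1978.

[19] T. Wang, J. Blocki, N. Li, S. Jha, "Locally differentially private protocols for frequency estimation," USENIX Security, 2017.

## Appendix

### A. Proof of Lemma 3

**An alternative.** The potential $G+f^\circ$ is good at $w$ exactly when the following linear functionals of $\varphi$ are all positive on it:

- (a) $\partial_i\varphi(w)$, for each $i$.
- (b) $\frac{d^2}{d\tau^2}\varphi(we^{\tau\zeta})\big|_{\tau=0}$, for each nonzero $\zeta\in\mathbb R^{\operatorname{supp}w}$ with $\sum_iw_i\zeta_i=0$ in each block.
- (c) $\varphi(x)-\varphi(w)-\sum_{i\in\operatorname{supp}w}w_i\,\partial_i\varphi(w)\log(x_i/w_i)$, for each $x\in S\setminus\{w\}$ with $\operatorname{supp}x\supseteq\operatorname{supp}w$.

All of them are positive on $\varphi_b=c\log\ell+d\log(b\cdot s)$, for any positive vector $b$. Normalize each to have value 1 on $\varphi_{\mathbf 1}$.

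Their values on $G+f^\circ$ depend only on the second-order Taylor polynomial of $f^\circ$ at $w$. Choose a finite-dimensional subspace of $J$ realizing all these Taylor polynomials, and view the functionals as affine functions on it.

Their convex hull is compact. Only sequences of type (c) need checking, and there are two ways for them to degenerate. If a coordinate $x_i$ with $w_i>0$ tends to zero, the logarithmic terms dominate, and the limit points are convex combinations of type (a). If $x\to w$, put $\zeta_i=\log(x_i/w_i)$ on $\operatorname{supp}w$. Before normalization, (c) equals
$$\sum_{w_i=0}x_i\,\partial_i\varphi(w)+\frac12\frac{d^2}{d\tau^2}\varphi(we^{\tau\zeta})\Big|_{\tau=0}+o\Big(\sum_{w_i=0}x_i+\|\zeta\|^2\Big).$$
Its value on $\varphi_{\mathbf 1}$ has order $\sum_{w_i=0}x_i+\|\zeta\|^2$. So the limit points are convex combinations of types (a) and (b).

Suppose that no $f$ works. By the separation theorem, the hull then contains a nonpositive constant function. Thus some finite convex combination $\Lambda$ of the functionals satisfies
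$$\Lambda f^\circ=0\ \ (f\in J),\qquad\Lambda G\le0 .$$
It has the form
$$\Lambda\varphi=D\varphi+\sum_j\nu_j\big(\varphi(x_j)-\varphi(w)\big).$$
Here $D$ is a second-order operator at $w$ whose coefficients $v,C$ obey the sign conditions of Definition 3. We call $x_j=(y_j,s_j)$ a *jump* of weight $\nu_j$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the semi-inner product and seminorm that $C$ defines on gradients. By Taylor expansion, $D(uf^\circ)=0$ for all $f\in J$ and all smooth scale-invariant $u$.

Types (b) and (c) vanish on $\log x_i$, so $\Lambda\log x_i\ge0$ for $i\in\operatorname{supp}w$. Put $\mu_1=-\Lambda\log\ell$ and $\mu_2=-\Lambda\log\kappa$. For coordinates in $\operatorname{supp}w$, we then have
$$\Lambda\log\bar y_i\ge\mu_1,\qquad\Lambda\log\tilde s_z\ge\mu_2 .\tag{3}$$
Also $\Lambda G=-(c\mu_1+d\mu_2)$.

**An entropy identity.** Let $\Lambda'$ be $\Lambda$ with any set of jumps removed. Let $\rho=\bar y$. We also allow $\rho=\pi$ when $w$ and the remaining jumps lie in $V_1$. Since $\sum_i\rho_i=1$,
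$$\sum_{\rho_i(w)>0}\rho_i(w)\,\Lambda'\log\rho_i=-\sum_{\rho_i(w)=0}D\rho_i-\sum_{\rho_i(w)>0}\frac{\|\nabla\rho_i\|^2}{\rho_i(w)}-\sum_j\nu_j\,\mathrm{KL}\big(\rho(w)\|\rho(x_j)\big).\tag{4}$$
Each term on the right is nonpositive. In particular $\mu_1\le0$. By Jensen's inequality, for every $\nu>0$,
$$\sum_{\rho_i(w)>0}\rho_i(w)\exp(-\Lambda'\log\rho_i/\nu)\ge1 .\tag{5}$$

Let $q=\bar y(w)$. We now prove
$$(c-1)\mu_1+d\mu_2\le0 .\tag{6}$$

**Case 1: $w\in V_1\setminus V_2$.** For $f\in I$, the product $f(\bar y)(s_z-s_{z'})$ lies in $J$ once denominators are cleared. Some $s_z-s_{z'}$ is nonzero at $w$, so $D(f(\bar y))=0$.

Call the jumps outside $V_1$ *external*. They lie in $V_2$. Add one more external jump, of weight $\xi>0$, to $(q,\mathbf 1)$. This preserves (3) with $\mu_2$ changed by $O(\xi)$, and we let $\xi\to0$ at the end.

Let $\nu$ be the total external weight, and let $\Lambda'$ omit the external jumps. Then $\chi(f)=f(q)\exp(-\Lambda'\log f(\bar y)/\nu)$ is a local test. The inequalities (3) become
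$$\chi(y_i)\le e^{-\mu_1/\nu}\prod_{j\text{ external}}y_{j,i}^{\nu_j/\nu},\qquad\pi_z(w)\,e^{-\Lambda'\log\pi_z/\nu}\le e^{-\mu_2/\nu}\chi(B_z).$$
Sum the first using Hölder's inequality, and the second using (5). This gives $\mu_1\le-\nu\mathcal L_\chi(M)$ and $\mu_2\le\nu\mathcal L_\chi(N)$. Now (1) implies (6).

**Case 2: $w\in V_2\setminus V_1$.** Some $f\in I$ has $f(q)\ne0$. So $D$ kills all smooth scale-invariant multiples of $\tilde s_z-1$, and in particular $D\log\tilde s_z=0$.

Let $\nu$ be the total weight of the jumps in $V_1$, and let $\Lambda'$ omit them. If $\nu=0$, then $\mu_2\le0$ and (6) holds. Otherwise their points $y_j$, with weights $\nu_j/\nu$, define an interpolation test. By (3),
$$\chi(y_i)\ge e^{\mu_1/\nu}q_i\,e^{-\Lambda'\log\bar y_i/\nu},\qquad e^{\mu_2/\nu}\chi(B_z)\le\prod_{x_j\in V_1}\pi_z(x_j)^{\nu_j/\nu}.$$
Summing gives the same two bounds as in Case 1.

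**Case 3: $w\in V_1\cap V_2$.** Applying $D$ to $f(\bar y)(\tilde s_z-1)$ gives $\langle\nabla f(\bar y),\nabla\tilde s_z\rangle=0$ for $f\in I$. Let $e_k$ be an orthonormal basis of the span of the $\nabla\tilde s_z$, modulo null vectors. Put $u_k=(\langle\nabla\bar y_i,e_k\rangle)_i$. Then $u_k$ is supported on $\operatorname{supp}q$, and $u_k\cdot\nabla f(q)=0$ for $f\in I$.

With $b=B(q)$, define
$$\mathcal I_M(u)=\sum_{q_i>0}\frac{u_i^2}{q_i},\qquad\mathcal I_N(u)=\sum_z\frac{(u\cdot\nabla B_z(q))^2}{b_z}.$$
Apply (1) to the local tests with drift $\xi u_k$. Apply it also to the extrapolation tests with centre $q$ and one point $y_j\in A_+$ of weight $\xi$. Letting $\xi\to0$ gives
$$(c-1)\mathcal I_M(u_k)\ge d\,\mathcal I_N(u_k),\qquad(c-1)\mathrm{KL}(q\|y_j)\ge d\,\mathrm{KL}(b\|B(y_j)).\tag{7}$$
By (3), (4) and Bessel's inequality,
$$\mu_1\le-\sum_k\mathcal I_M(u_k)-\sum_{x_j\in V_1}\nu_j\,\mathrm{KL}(q\|y_j).$$

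Next, $\mu_2\le\sum_zb_z\Lambda\log\tilde s_z$. Jumps outside $V_1$ contribute zero to this sum. A jump in $V_1$ contributes at most $\nu_j\mathrm{KL}(b\|B(y_j))$, because $\pi(x_j)$ is a distribution. Applying $D$ to $\sum_zB_z(\bar y)(\tilde s_z-1)=0$ and completing the square gives
$$\sum_zb_zD\log\tilde s_z=-\sum_z\Big(2\langle\nabla B_z(\bar y),\nabla\tilde s_z\rangle+b_z\|\nabla\tilde s_z\|^2\Big)\le\sum_k\mathcal I_N(u_k).$$
So (7) implies (6).

**The contradiction.** By (6), $0\ge\Lambda G\ge-\mu_1\ge0$, so $\mu_1=0$. Then (3) and (4) force $y_j=q$ for every jump, and $C\nabla\bar y_i=0$ and $D\bar y_i=0$ for every $i$. Thus $\Lambda$ treats $\bar y$ as a constant.

If $w\in V_1$, it follows that $\Lambda G=\Lambda\varphi_{B(q)}>0$, by regularity. If $w\notin V_1$, there are no jumps. Then $D$ kills $G-\varphi_{\mathbf 1}=-d\log\sum_z\tilde s_z$, as in Case 2, so $\Lambda G=1$. Both conclusions contradict $\Lambda G\le0$. ∎

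### B. Proof of Lemma 4

Fix a monomial $m_0$ of bidegree $(c,d)$ that involves exactly the coordinates in $\operatorname{supp}x$, scaled so that $m_0\le g$ on $S$. If $g(x)=0$, take $m_0$.

Suppose next that $|\ell(y)|=1$. Then the phases of $s$ differ, so $x\in V_1$ and $|x|\in S$. By regularity, $|g(x)|<g(|x|)$. Take the tangent monomial that Lemma 3 gives at $|x|$.

In the remaining case, $0<|g(x)|<|g'(x)|$. Let $S'$ consist of the points $(\bar y,\tilde s)$ obtained from points of $S$ whose support contains $\operatorname{supp}x$. On $S'$ we have $g'=1$.

*Claim.* Let $x_j\in S'$ have weights $\lambda_j>0$ summing to 1. If the blocks of $x$ are rescaled so that $|x|\le\prod_jx_j^{\lambda_j}$, then $|g'(x)|\le1$.

Split the points into a group in $V_1$ and a group in $V_2$, of total weights $1-\lambda$ and $\lambda$.

Suppose $x=(\ell q,s)\in V_1$. By adding a positive point of $V_2$ with vanishing weight, we may assume $\lambda>0$. Use the extrapolation test with centre $q$ and weights $\lambda_j/\lambda$ on the first group. Hölder's inequality gives $|\ell|^{1/\lambda}\chi[M]\le1$ and
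$$|B(q)\cdot s|\le\sum_z\chi(B_z)^\lambda\prod_{\text{first group}}\pi_z(x_j)^{\lambda_j}\le\chi[N]^\lambda .$$

Suppose $x=(y,s_0\mathbf 1)\in V_2$. The case $\lambda=1$ is immediate. Otherwise use the interpolation test with weights $\lambda_j/(1-\lambda)$ on the first group. Hölder's inequality gives $\|y\|_1\le\chi[M]^{1-\lambda}$ and $|s_0|\,\chi[N]^{1-\lambda}\le1$.

In both cases (1) proves the claim.

Return to the original $x$. Let $\sigma\ge0$ range over the exponents supported on $\operatorname{supp}x$ with block sums $(c-1,d)$. The claim, at the largest allowed rescaling, says that
$$\max_\sigma\sum_j\lambda_j\,\sigma\cdot(\log|x|-\log x_j)\ge\log|g'(x)|$$
for every finite mixture. By the minimax theorem, one $\sigma$ works for all points of $S'$. Consider the monomial
$$m_1(x')=|g'(x)|\,(x'/|x|)^\sigma\prod_{y_i\ne0}(y_i'/|y_i|)^{|y_i|}.$$
The last product is at most $\ell(y')$. So $m_1\le g$ at the points of $S$ whose support contains $\operatorname{supp}x$, and $m_1(|x|)>|g(x)|$. For small $\xi>0$, the monomial $m_1^{1-\xi}m_0^\xi$ keeps both properties and vanishes on the rest of $S$. ∎

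### C. Proof of Lemma 5

Let $f_1,\dots,f_r$ be bihomogeneous generators of $J$.

**Step 1: a potential that is good at $w_0\in S$ is good at all nearby $w\in P$.** Rescale so that one nonzero coordinate of $w_0$ in each block is fixed. In the other nonnegative coordinates, take a small box around $w_0$ on which $\varphi$ is admissible.

For $w\ne x$ in the box, we have $m_w(x)<e^{\varphi(x)}$. This is clear if $m_w(x)=0$. Otherwise, set the coordinates of $x$ outside $\operatorname{supp}w$ to zero. This leaves $m_w$ unchanged, and strictly decreases $\varphi$ if it moves $x$. Then use strict convexity in logarithmic coordinates.

The part of $S$ outside the open box is compact, and $(w,x)\mapsto m_w(x)$ is upper semicontinuous. So the strict inequality $m_w<g$ persists there for $w$ near $w_0$.

**Step 2: a potential near $S$.** Combine the potentials of Lemma 3 by a smooth partition of unity subordinate to the neighbourhoods of Step 1. At $w\in S$, the gradient of the result is the corresponding convex combination of gradients. So it is positive, and the tangent monomial is a geometric mean of the original ones.

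The form $Q_w(u)$ is also the convex combination whenever $\sqrt w\,u$ is orthogonal to every $\nabla f_k^\circ(w)$. Adding $K\sum_k(f_k^\circ)^2$ leaves the gradient unchanged and adds $2K\sum_k(\nabla f_k^\circ\cdot\sqrt w\,u)^2$ to $Q_w$. By compactness, a large $K$ gives a potential
$$\Psi=G+\sum_k\lambda_kf_k^\circ,\qquad\lambda_k\text{ smooth and scale-invariant},$$
that is good on $S$. By Step 1, it is good on a compact neighbourhood $U$ of $S$ in $P$.

**Step 3: small phases.** Let $\varphi$ be a real-analytic potential, admissible at $w\in P$. Let $x=we^{\mathrm i\omega}$, rotated so that both block sums are positive, and put $u_i=\sqrt{w_i}\sin\omega_i$. Then $u$ satisfies the constraints of Definition 5, and $\delta(x)=\sum_iw_i(1-\cos\omega_i)$. Taylor's formula gives
$$\operatorname{Re}\varphi(x)-\varphi(w)=-\sum_ih_i\Big(w_i(1-\cos\omega_i)-\frac{u_i^2}2\Big)-\frac12Q_w(u)+O(\delta^{3/2}).$$
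The bracketed terms are nonnegative. Hence, for some $\gamma>0$ and all small $\delta(x)$,
$$\operatorname{Re}\varphi(x)\le\varphi(|x|)-\gamma\delta(x).\tag{8}$$
The constants are uniform over compact families of pairs $(\varphi,w)$.

Let $x\in V$ have $|x|\in P$ and small $\delta(x)$. By compactness, $|x|\in U$. Replace each $\lambda_k$ by its second-order Taylor polynomial at $|x|$, taken on the affine hull of $P$. The resulting potential is analytic, and its exponential at $x$ is $g(x)$. So (8) gives a $\delta_0>0$ such that
$$\log|g(x)|\le\Psi(|x|)-\gamma\delta(x)\qquad\text{for }x\in V\text{ with }\delta(x)\le\delta_0 .\tag{9}$$

**Step 4: a global potential.** In a monomial of bidegree $(c,d)$, replace each variable by itself plus $\xi$ times the sum of its block. The logarithm of the result is admissible on all of $P$. As $\xi\to0$, the result converges uniformly on $P$ to the monomial.

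Apply this to slightly enlarged tangent monomials of $\Psi$ at the points of $\partial U$, the boundary of $U$ in $P$. Apply it also to slightly reduced monomials from Lemma 4. By compactness, we get finitely many potentials $\varphi_k$, admissible on $P$, such that:

- $\max_k\varphi_k<G$ on $S$;
- $\max_k\varphi_k>\Psi$ on $\partial U$;
- $\max_k\varphi_k(|x|)>\log|g(x)|$ for $x\in V$ with $\delta(x)\ge\delta_0$.

We use the regularized maximum [16, Ch. I], obtained by convolving the maximum with a narrow, smooth, symmetric kernel in each argument. It is smooth, convex, nondecreasing, and at least the maximum. It commutes with adding a constant to all arguments. Hence it preserves admissibility. It also ignores any argument that lies below another by more than the width of the kernel.

Let $\Phi$ be the regularized maximum of $\Psi$ and the $\varphi_k$ on $U$, and of the $\varphi_k$ alone outside $U$. For a narrow enough kernel, $\Phi$ is smooth and admissible on $P$, and equals $\Psi$ near $S$. By (9) and compactness, after decreasing $\gamma$,
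$$\log|g(x)|\le\Phi(|x|)-\gamma\delta(x)\qquad\text{on }V.\tag{10}$$

**Step 5: a rational function.** On $P$ we can write $e^\Phi=g+\sum_k\psi_kf_k$ with smooth $\psi_k$. Near $S$ this follows from the form of $\Psi$, since $e^G-g$ agrees on $P$ with an element of $J$. Elsewhere some $f_k$ is nonzero. A partition of unity joins these representations.

Approximate the $\psi_k$ in $C^2(P)$ by polynomials, and extend the resulting function with bidegree $(c,d)$. This defines $H$. It has property 1, and it has property 2 if the approximation is close enough.

Take $x\in V$, normalized as in Step 3. Then $\operatorname{Re}x-|x|=O(\delta)$ and $\operatorname{Im}x=O(\sqrt\delta)$. So $\operatorname{Re}f_k(x)=0$ gives $f_k(|x|)=O(\delta(x))$. A close enough approximation therefore preserves (10), with $\gamma/2$ in place of $\gamma$. The other half of property 3 is (8) for $\log H$. ∎

### D. Proof of Lemma 6

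We use three classical facts [17]. First, a logarithmically convex complete Reinhardt domain is a domain of holomorphy. Second, if a domain of holomorphy is the union of two open sets, every holomorphic function on their intersection is a difference of holomorphic functions on the two sets (Cousin's first problem). Third, a function on an analytic subset of such a domain that extends holomorphically near each point extends to the whole domain (Cartan's Theorem B).

**Step 1: polynomials close to $H^t$.** Let $r=e^{\gamma\delta_1}>1$. Set $H(|x|)=0$ if a block of $x$ is zero. By property 2, $\Omega=\{H(|x|)<r\}$ is a domain of holomorphy. It is the union of the open sets
$$\Omega_1=\{x\in\Omega:y,s\ne0,\ \delta(x)<\delta_1\},\qquad\Omega_2=\{x\in\Omega:e^{-\gamma\delta(x)}H(|x|)<1\},$$
where $\Omega_2$ includes the points with a zero block. By property 3, $|H|<1$ on $\Omega_1\cap\Omega_2$, and $|g|<1$ on $V\cap\Omega_2$.

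Write $1/(1-H)=E_2-E_1$ on the intersection, with $E_k$ holomorphic on $\Omega_k$. On $V$, the functions $E_1$ and $E_2-1/(1-g)$ agree where both are defined. Extend their common value to $\Omega$, and subtract the extension from both $E_k$. We now also have $E_2=1/(1-g)$ on $V\cap\Omega_2$.

Let $F_t$ be the part of bidegree $(ct,dt)$ of the Taylor series of $E_2$ at the origin. Then $F_t=g^t$ on $V$.

For $x\in\Omega_2$, the value $F_t(x)$ is the coefficient of $\lambda^{ct}\mu^{dt}$ in $E_2(\lambda y,\mu s)$. For $x\in\Omega_1$, the same Laurent coefficient of $E_1(\lambda y,\mu s)$ is $F_t(x)-H(x)^t$, as one sees by taking $\lambda$ and $\mu$ small.

Put $\delta_2=3\delta_1/4$, and consider the compact set where $\|s\|_1=1$ and $H(|x|)=\sqrt r$. Its part with $\delta\le\delta_2$ lies in $\Omega_1$, and its part with $\delta\ge\delta_2$ lies in $\Omega_2$. Cauchy's estimate on $|\lambda|=|\mu|=1$ and homogeneity give a constant $K$ with
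$$\big|F_t(x)-\mathbf 1_{\delta(x)\le\delta_2}\,H(x)^t\big|\le Kr^{-t/2}H(|x|)^t\tag{11}$$
for all $t$ and all $x$ with nonzero blocks.

**Step 2: the coefficients.** We show that for large $t$, every coefficient of $F_t$ has positive real part. Taking real parts then gives (2), since $g$ is real and $V$ is stable under conjugation.

Suppose this fails at exponents $\rho=\rho^{(t)}$ for infinitely many $t$. Let $w$ maximize $x^\rho/H(x)^t$ on the face of $P$ with support $\operatorname{supp}\rho$. Then
$$\rho_i=t\,w_i\,\partial_i\log H(w).$$
By property 2, $tw_i$ is within constant factors of $\rho_i$.

Compute the coefficient by Fourier inversion on the torus $we^{\mathrm i\omega}$. By homogeneity, we may fix $\omega_i=0$ at a largest coordinate of each block. Let $T$ be the remaining indices in $\operatorname{supp}\rho$. By (11), the coefficient multiplied by $w^\rho/H(w)^t$ equals $\mathcal J+O(r^{-t/2})$, where
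$$\mathcal J=\frac1{(2\pi)^{|T|}}\int_{[-\pi,\pi]^T}\mathbf 1_{\delta\le\delta_2}\Big(\frac{H(we^{\mathrm i\omega})}{H(w)}\Big)^te^{-\mathrm i\rho\cdot\omega}\,d\omega .$$
In each block,
$$1-\Big|\sum_iw_ie^{\mathrm i\omega_i}\Big|^2=\sum_{i,i'}w_iw_{i'}\big(1-\cos(\omega_i-\omega_{i'})\big).$$
Keep only the terms that involve the fixed coordinate. Property 3 then bounds the integrand by $\exp(-\gamma'\sum_T\rho_i\omega_i^2)$, for a fixed $\gamma'>0$.

Pass to a subsequence on which $T$ and the fixed indices are constant and $w$ converges. We may also assume that $T=T_0\sqcup T_1$, with $\rho_i$ constant on $T_0$ and $\rho_i\to\infty$ on $T_1$. Substitute $\omega_i=v_i/\sqrt{\rho_i}$ on $T_1$, and put $\Delta=we^{\mathrm i\omega}-w$. Then $\sqrt t\,\Delta_i$ tends to zero on $T_0$, and to a real multiple of $\mathrm iv_i$ on $T_1$.

At each fixed point of integration, the indicator is eventually 1, and the logarithm of the integrand is
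$$\sum_{i\in T}\rho_i(e^{\mathrm i\omega_i}-1-\mathrm i\omega_i)+\frac t2\,\Delta^{\mathsf T}\nabla^2\log H(w)\,\Delta+o(1).$$
This converges to $\sum_{T_0}\rho_i(e^{\mathrm i\omega_i}-1-\mathrm i\omega_i)-Q(v)$ for a real quadratic form $Q$. The bound on the integrand makes $Q$ positive definite. Dominated convergence gives
$$\mathcal J\prod_{T_1}\sqrt{\rho_i}\ \longrightarrow\ \prod_{T_0}\frac{e^{-\rho_i}\rho_i^{\rho_i}}{\rho_i!}\cdot\frac1{(2\pi)^{|T_1|}}\int e^{-Q(v)}\,dv>0 .$$
So $\operatorname{Re}\mathcal J$ is at least an inverse polynomial in $t$. It outweighs the error $O(r^{-t/2})$, which is a contradiction. ∎

### E. Proof of Proposition 2

We use the following bounds [18]. For nonnegative numbers of weighted variance $\sigma^2$, the arithmetic mean exceeds the geometric mean by an amount between $\sigma^2/(2\max)$ and $\sigma^2/(2\min)$.

Put $\theta=(p_1-p_2)\tanh(\varepsilon/2)$. Then $A$ is the complex $\theta$-line and $A_+=[-1,1]$, so the pair is regular. Let $h_\beta=\chi[((1\pm\beta\theta)/2)]$ and $h=h_1$. Then $\chi[M]=1-\lambda+\lambda h$ and $\chi[N]=h_\beta$.

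The extrapolation test with centre $\mathrm iv/\beta$ and no other points has $\mathcal L_\chi(M)\sim\lambda v/\beta$ and $\mathcal L_\chi(N)=\frac12\log(1+v^2)$. This gives the upper bound.

For the lower bound we apply Theorem 1. For interpolation tests, the bounds above give $1-h_\beta=O(\beta^2)(1-h)$. Their ratios are therefore at least of order $\lambda/\beta^2$. Local tests are limits of real extrapolation tests, obtained by replacing derivatives with finite differences. This includes $\theta=\pm1$, where only an inward drift is allowed.

So consider any sequence of extrapolation tests as $\beta\to0$, with centre $\theta$, points $\theta_j$, and $\alpha=1+\sum_j\nu_j$. Pass to a subsequence on which $u=\beta(h-1)$ tends to some $v\in[0,\infty]$. We have $\mathcal L_\chi(M)=\log(1+u\lambda/\beta)$, which is asymptotic to $u\lambda/\beta$ if $v<\infty$.

*Case $v=\infty$.* Subadditivity gives $h_\beta\le1+u$. The quotient $\log(1+u\lambda/\beta)/\log(1+u)$ increases with $u$. So the ratio of the test, divided by $\lambda/\beta$, tends to infinity.

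*Case $v<\infty$, with $\beta|\theta|$ bounded away from zero.* Hölder's inequality gives $h\ge|\theta|^\alpha$. Hence $\alpha\to1$ and $\limsup\beta|\theta|\le v$, so
$$h_\beta=\tfrac12\big(|1+\beta\theta|+|1-\beta\theta|\big)+o(1)\le\sqrt{1+v^2}+o(1).$$
For real $\theta$, the bound improves to $\max(1,v)+o(1)$. These give the constants $c_*$ and $\min_{v>1}v/\log v=e$.

*Case $v<\infty$, with $\beta|\theta|\to0$.* It suffices to show that $\log h_\beta=o(u)$.

Replace all $\theta_j$ by their weighted mean $\bar\theta$, taking $\bar\theta=0$ if there are none. Call the new values $\bar h_\beta$ and $\bar h$, and let $\sigma^2=\sum_j\nu_j(\theta_j-\bar\theta)^2$. Taylor's formula for the logarithm gives $h\ge e^{\sigma^2/8}\bar h$ and $h_\beta\le e^{O(\beta^2\sigma^2)}\bar h_\beta$. Hence $\log h_\beta\le\bar h_\beta-1+O(\beta u)$.

Let $\phi(z)=|1+z|^\alpha-1-\alpha\operatorname{Re}z$ and $k(z)=\phi(z)+\phi(-z)$. By convexity, $a\,\phi(z/a)$ is nonincreasing in $a>0$. With $z=(\theta-\bar\theta)/2$, this gives
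$$h-1\ge\bar h-1\ge k(z),\qquad\bar h_\beta-1\le k(4\beta z).$$
It remains to show that $k(\xi z)=o(\xi)\,k(z)$, uniformly in $\alpha$, when $\xi\to0$ and $\xi|z|\to0$.

For $\alpha\ge2$ and real $z$, the derivative $k''(z)$ lies between one and two times $\alpha(\alpha-1)(1+|z|)^{\alpha-2}$. So $k(\xi z)\le2\xi^2k(z)$. This extends to complex $z$, because $|z|^\alpha$ is a constant times the average of $|\operatorname{Re}(e^{\mathrm i\omega}z)|^\alpha$ over $\omega$.

For $\alpha\le2$ and $|z|\le1/2$, differentiating twice along the ray shows that $k(z)$ is within absolute constant factors of $(\alpha-1)|z|^2+(\operatorname{Im}z)^2$. Convexity along the ray then gives $k(\xi z)=O(\xi^2\max(1,|z|))\,k(z)$ whenever $\xi|z|\le1/2$. ∎

### F. Proof of Proposition 3

The parameter $\theta$ is a linear function of the report distribution of $M$. So $A$ is the curve $\theta\in\mathbb C$, and $A_+=\{0\}\cup[1,2]$. There $b\ge1/4$, so the pair is regular.

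The local test at $0$ with $D=\xi\,d/d\theta$ has ratio $\log\cosh(\xi\eta)/\log\cosh(\xi/4)$. This tends to $16\eta^2$ as $\xi\to0$.

For the other tests, put $h=\chi[a]$, so that $\mathcal L_\chi(M)\ge|\log h|$. We show that $\mathcal L_\chi(N)=O(|\log h|)$, with an absolute constant.

For an interpolation test, $\chi[b]\ge1/2$. By [18], $1-\chi[b]=O(\operatorname{Var}\theta_j)$, and $1-h$ is at least a constant times $\operatorname{Var}\theta_j^2$. On $A_+$ we have $\operatorname{Var}\theta_j^2\ge\operatorname{Var}\theta_j$, which settles this case.

Now take an extrapolation test with centre $\theta$ and total weight $\nu$. A point $\theta_j=0$ is allowed only when $\theta=0$, and then it has no effect. So assume that all $\theta_j\in[1,2]$.

If $|\theta|\le1/2$, then
$$h\ge\|a(\theta)\|_1\ge1+\frac{|\theta|^2}8,\qquad h\ge\Big(1-\frac{|\theta|^2}8\Big)\Big(\frac{31}{28}\Big)^\nu,\qquad\chi[b]\le(1+|\theta|^2)\,3^\nu .$$
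The first two bounds give $|\theta|^2+\nu=O(\log h)$, and the third concludes.

If $|\theta|>1/2$, let $h'=\chi[(\theta-1,2-\theta)]$. Since $b$ is a post-processing of $(\theta-1,2-\theta)$, we have $\chi[b]\le h'$. Put $u=\chi(\theta^2/8)$ and $u'=\chi(1-\theta^2/8)$. Then $h=uh'+u'$ and $u+u'\ge1$, so $h'-1\le(h-1)/u$.

Let $z=|\theta|^2/8>1/32$, and let $z_0\le1/2$ be the weighted geometric mean of the $\theta_j^2/8$. Then $u=z(z/z_0)^\nu$. This is at least $1/32$ if $\nu=0$ or $z\ge z_0$. Otherwise,
$$h\ge u'\ge\tfrac12e^{\nu(z_0-z)}\qquad\text{and}\qquad\log(z_0/z)\le32(z_0-z).$$
In all cases $1/u\le32(2h)^{32}$. Therefore $\chi[b]-1\le32(2h)^{32}(h-1)\le h^K-1$ for an absolute constant $K$. ∎
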